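# A Short Proof of the Hamming Distance Dichotomy for Distinct Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distinct Vectors asks for few dimensions that suffice to tell given points apart. Froese, van Bevern, Niedermeier, and Sorge proved that, on binary points, it is polynomial-time solvable if all pairwise Hamming distances are at most three, and NP-hard from distance four on. We give a simpler proof of this dichotomy. A count on three points shows that, in the first case, at most two non-constant dimensions can be deleted, so exhaustive search solves the problem. Hardness follows directly from Vertex Cover. As by-products, we obtain a linear-time algorithm and extend the polynomial-time case to every fixed alphabet.

## 1 Introduction

A basic task in combinatorial feature selection [1] is to drop as many features of a data set as possible without making two data points identical. It is formalized as follows.

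> **Distinct Vectors**
> **Input:** A set $S=\{x_1,\dots,x_n\}\subseteq\Sigma^d$ of $n$ points and an integer $k\ge 0$.
> **Question:** Are there at most $k$ dimensions such that every two points of $S$ differ in at least one of them?

The problem is NP-hard [9]. Froese et al. [5, Theorem 1] determined exactly how similar binary points must be for it to become tractable. Their dichotomy is the subject of this note.

**Preliminaries.** The *Hamming distance* $\Delta(x,y)$ is the number of dimensions in which $x$ and $y$ differ, and $h$ denotes its maximum over $x,y\in S$. A set $K$ of dimensions is *distinguishing* if every two points of $S$ differ in some dimension of $K$. A dimension is *constant* on a set of points (by default, on $S$) if all of them have the same value there. Running times refer to the unit-cost RAM, as in [5].

**Our contributions.** Section 2.1 proves the dichotomy in full, including its $O(n^3d)$ time bound. Earlier proofs determine the structure of the point set by means of sunflowers. Ours inspects just three points. For hardness, the only result we import is the NP-hardness of Vertex Cover.

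Section 2.2 contains two by-products that the proof does not need. The running time can be lowered to $O(nd)$, and the case $h\le3$ remains polynomial-time solvable over every fixed alphabet, while it is NP-hard over unbounded ones. The second result answers a question in [5, Section 4]; we know of no earlier answer.

## 2 Distinct Vectors

For $h\le 3$, Froese et al. [5] move one point to the origin and group the others by their number of ones. They apply a lemma on set families to show that large groups form sunflowers, and then branch over partial solutions for the groups, treating small and large groups separately. Their hardness proof passes from Induced Matching through Distance-3 Independent Set. The journal version [6] uses Deza's sunflower theorem [3] to obtain a finer classification that also involves the minimum distance, which we do not reprove. Its time bound for $h\le3$ is again $O(n^3d)$.

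We borrow three ideas. Summing pairwise distances dimension by dimension is the count behind Plotkin's bound [8]. Testing a candidate solution by radix sort is taken from [5]. Finally, our reduction adapts one that Crowston et al. [2, Theorem 1] gave for the equivalent Test Cover problem. They also use forced edge dimensions and one pair of points per edge, but their distances reach six. We bring this down to four by giving each point of a pair one endpoint of its edge and forcing the edge dimensions differently.

### 2.1 Binary Points: The Dichotomy

**Theorem 1** (Froese et al. [5]). *Let $\Sigma=\{0,1\}$.*

*i) If $h\le3$, then Distinct Vectors can be solved in $O(n^3d)$ time.*

*ii) For every fixed $h\ge4$, Distinct Vectors is NP-hard.*

The reason for (i) is that almost nothing can be deleted.

**Lemma 2.** *If $S\subseteq\{0,1\}^d$ has no constant dimension and $h\le3$, then every distinguishing set omits at most two dimensions.*

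*Proof.* Suppose that a distinguishing set $K$ omits three dimensions $a,b,c$.

Some two points $x,y\in S$ differ in both $a$ and $b$. Indeed, take two points that differ in $a$. If they agree in $b$, then take a point with a different value in $b$; it differs from one of the two in $a$ as well.

Since $x$ and $y$ also differ somewhere in $K$ and $h\le3$, they agree in $c$. Choose $z\in S$ with a different value in $c$. One binary dimension cannot distinguish three points, so at least two dimensions of $K$ are non-constant on $\{x,y,z\}$. So are $a$, $b$, and $c$. Each of these five dimensions separates exactly two of the three pairs, which gives the contradiction
$$10\le\Delta(x,y)+\Delta(y,z)+\Delta(z,x)\le9. \qquad\square$$

*Proof (Theorem 1(i)).* Remove the constant dimensions in $O(nd)$ time; this does not change the answer. In each remaining dimension, $x_1$ differs from some other point, so at most $3(n-1)$ dimensions remain. By Lemma 2, it suffices to try the $O(n^2)$ ways of deleting at most two of them. We accept if one of these leaves at most $k$ dimensions and keeps the points distinct. Each test takes $O(nd)$ time by radix sort. $\square$

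For (ii), we reduce from the following NP-hard problem [7].

> **Vertex Cover**
> **Input:** A graph $G=(V,E)$ and an integer $\ell\ge0$.
> **Question:** Is there a set of at most $\ell$ vertices that contains an endpoint of every edge?

*Proof (Theorem 1(ii)).* We may assume $|E|\ge2$. The dimensions are the vertices, the edges, and one further dimension $\star$. Writing each point as the set of dimensions in which it equals 1, let $S$ consist of
$$\emptyset,\quad\{\star\},\qquad\text{and}\qquad\{\star,e\},\quad\{u,e\},\quad\{v,e\}\quad\text{for each edge }e=uv.$$
Every distinguishing set contains $\star$, because of the pair $\emptyset,\{\star\}$. It also contains every edge $e$, because of the pair $\{\star\},\{\star,e\}$. These forced dimensions separate all pairs of points except the pairs $\{u,e\},\{v,e\}$, and such a pair differs exactly in $u$ and $v$. Hence the distinguishing sets are precisely the sets $\{\star\}\cup E\cup C$ with $C$ a vertex cover of $G$. Setting $k:=1+|E|+\ell$ completes a polynomial-time reduction.

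Every point has at most two ones, and $\{\star,e\}$ and $\{w,f\}$ have distance four for edges $e\ne f$ and an endpoint $w$ of $f$. Thus the maximum distance is four. To make it exactly $h>4$, add $h-4$ copies of dimension $\star$. Copying a dimension does not change the minimum size of a distinguishing set. $\square$

This completes the proof of Theorem 1. In the reduction for $h=4$, the deletable sets of dimensions are exactly the independent sets of $G$. Since Independent Set is W[1]-hard [4], we also recover W[1]-hardness with respect to the number of deleted dimensions [5, Corollary 3].

### 2.2 Linear Time and Larger Alphabets

Replacing the repeated sorting by table look-ups speeds up the exhaustive search.

**Corollary 3.** *For $\Sigma=\{0,1\}$ and $h\le3$, Distinct Vectors can be solved in $O(nd)$ time.*

*Proof.* Remove the constant dimensions, leaving $d'\le\min\{d,3n\}$ dimensions. For each point $x$, compute the set $D_x$ of at most three dimensions in which it differs from $x_1$. Points $x\neq y$ differ exactly in $D_x\mathbin{\triangle}D_y$, and a set of dimensions can be deleted if and only if it contains none of these symmetric differences. Compute each of them in constant time, and mark those of size at most two in a table with $O(d'^2)$ entries. Each of the $O(d'^2)$ candidates from Lemma 2 can now be tested with at most three look-ups.

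The total time is $O(nd+n^2+d'^2)$, where $d'^2\le3nd$. Two points whose numbers of ones have the same parity are at Hamming distance exactly two. Each parity class is therefore the vertex set of a regular simplex in $\mathbb R^d$ and has at most $d+1$ points. Hence $n\le2(d+1)$ and $n^2=O(nd)$. $\square$

For non-binary points, the complexity depends on whether the alphabet size is bounded.

**Theorem 4.** *For $h\le3$, Distinct Vectors is*

*i) solvable in $O(n^{q+1}d)$ time for every fixed alphabet size $q\ge2$, and*

*ii) NP-hard if the alphabet is part of the input.*

*Proof.* (i) Remove the constant dimensions; again, at most $3(n-1)$ remain. Let $K$ be distinguishing, and let $D$ be the set of dimensions it omits. We show that $|D|\le q$. It then suffices to test $O(n^q)$ candidates in $O(nd)$ time each.

We may assume $|D|\ge3$. Every two points differ somewhere in $K$, and thus in at most two dimensions of $D$. Fix distinct $a,b\in D$ and points $x,y$ that differ in both; the argument for their existence in Lemma 2 works over any alphabet. Then $x$ and $y$ agree on $D':=D\setminus\{a,b\}$. For each $c\in D'$, choose a point $z_c$ that differs from them in $c$. It has two properties.

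- It differs from $x$ in $a$ or $b$, since otherwise it would differ from $y$ in $a$, $b$, and $c$. Symmetrically, it differs from $y$ in $a$ or $b$.
- It agrees with $x$ and $y$ on $D'\setminus\{c\}$, since it already differs from one of them in both $a$ and $c$. Hence, for $c\ne c'$, the points $z_c$ and $z_{c'}$ differ in both $c$ and $c'$.

So any two of the $|D|$ points $x$, $y$, $z_c$ $(c\in D')$ differ in two dimensions of $D$, and therefore in exactly one dimension of $K$. If two of them differed from $x$ in different dimensions of $K$, then they would differ from each other in both. Thus a single dimension of $K$ distinguishes all $|D|$ points, and $|D|\le q$.

(ii) We merge the forced dimensions of the previous reduction into one. Given a Vertex Cover instance with edges $e_1,\dots,e_m$, use the dimensions $V\cup\{\star\}$. For each edge $e_i$ and each of its endpoints $v$, create a point with value $i$ in $\star$, value 1 in $v$, and zeros elsewhere. Add the all-zero point and the point whose only nonzero value is $m+1$ in $\star$. All distances are at most three.

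The last two points force $\star$ into every distinguishing set. This dimension separates all pairs except the two points of each edge, which differ exactly in its endpoints. Hence there is a distinguishing set of size at most $\ell+1$ if and only if there is a vertex cover of size at most $\ell$. $\square$

## 3 Outlook

Two questions remain. The exponent in Theorem 4(i) grows with the alphabet size, and we have not determined whether the case $h\le3$ is fixed-parameter tractable with respect to $q$. It would also be interesting to know whether a count on few points can replace Deza's theorem in the finer classification of [6].

## Bibliography

[1] M. Charikar, V. Guruswami, R. Kumar, S. Rajagopalan, and A. Sahai. Combinatorial feature selection problems. In *Proc. 41st FOCS*, pages 631–640, 2000.

[2] R. Crowston, G. Gutin, M. Jones, S. Saurabh, and A. Yeo. Parameterized study of the Test Cover problem. In *Proc. 37th MFCS*, volume 7464 of *LNCS*, pages 283–295. Springer, 2012. arXiv:1212.0117.

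[3] M. Deza. Solution d'un problème de Erdős–Lovász. *J. Combin. Theory Ser. B*, 16(2):166–167, 1974.

[4] R. G. Downey and M. R. Fellows. *Parameterized Complexity.* Springer, 1999.

[5] V. Froese, R. van Bevern, R. Niedermeier, and M. Sorge. A parameterized complexity analysis of combinatorial feature selection problems. In *Proc. 38th MFCS*, volume 8087 of *LNCS*, pages 445–456. Springer, 2013.

[6] V. Froese, R. van Bevern, R. Niedermeier, and M. Sorge. Exploiting hidden structure in selecting dimensions that distinguish vectors. *J. Comput. Syst. Sci.*, 82(3):521–535, 2016. arXiv:1512.01150.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[8] M. Plotkin. Binary codes with specified minimum distance. *IRE Trans. Inform. Theory*, 6(4):445–450, 1960.

[9] A. Skowron and C. Rauszer. The discernibility matrices and functions in information systems. In *Intelligent Decision Support*, pages 331–362. Kluwer Academic, 1992.
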